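\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}

\title{Greedy Allocation for Online Estimation Is Optimal under the\\ $q$-th Power Loss Exactly When $q=2$ or $q\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider an agent that observes one of $n$ coins per time step and is charged, at every step, for the errors of all $n$ sample means. Satsangi recently showed that under the squared error the greedy action sequence is optimal for every horizon, and left other losses open. We determine how far this result extends. Under the loss $|\hat p-p|^q$, the greedy policy is optimal for all biases and horizons if and only if $q=2$ or $q\geq 3$. For every other $q>0$, there are two coins for which no single action sequence, greedy or not, is optimal for all horizons. The positive half rests on an $m$-point extension of Popoviciu's inequality. It shows, for arbitrary distributions, that the risk of the sample mean is convex in the sample size whenever the loss and its second derivative are convex, which also covers the entropy and Hellinger losses. The negative half rests on a rigidity theorem: if coins may be rescaled, the squared error is, up to a constant factor, the only continuous loss of subcubic growth for which the greedy policy is always optimal. Finally, under the absolute error, the ratio between the greedy loss and the optimal loss is unbounded for almost every vector of biases.
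\end{abstract}

\section{Introduction}
This paper asks for which losses observations can be allocated without looking ahead. An agent reports estimates of the biases of $n$ coins at every time step, and between two reports it may observe one coin. The greedy policy observes the coin whose expected loss would fall the most.

The question comes from \cite{satsangi}, where this problem is proposed as a model of continuous monitoring. The main result there is that, for the squared error, the greedy policy is optimal among all fixed action sequences. This removes the horizon from the problem and reduces the design of a learning algorithm to the estimation of a one-step reward. Other losses, entropy among them, are listed as an extension.

The argument for the squared error depends on a closed form: the expected loss after $s$ observations is $p(1-p)/s$, so each observation is worth less than the one before. For other convex losses, Jensen's inequality shows that an observation never hurts, but not that its value diminishes. Since the $q$-th absolute moment of the error is asymptotic to a multiple of the convex function $s^{-q/2}$, one might expect diminishing returns for every $q$. This turns out to be false, and the squared error is an isolated case. We prove the following.
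\begin{itemize}
    \item Under the loss $|\hat p-p|^q$, the greedy policy is always optimal if and only if $q=2$ or $q\geq3$. For all other exponents, an optimal agent may need to know the horizon (Theorem~\ref{th:power}).
    \item The greedy policy is optimal, for arms with arbitrary distributions, whenever the loss and its second derivative are convex (Theorem~\ref{th:positive}).
    \item For every non-quadratic continuous loss that grows more slowly than $|x|^3$, including the Huber, log-cosh and pinball losses, it fails on two rescaled coins (Theorem~\ref{th:rigid}). The loss $|x|^3$ shows that this growth condition is sharp.
    \item For $q>1$ the greedy policy is asymptotically optimal at each step, while for $q\leq1$ it can lose a factor of order $h^{q/2}$ at horizon $h$. For $q=1$ it loses an unbounded factor at almost all biases (Theorem~\ref{th:cost}).
\end{itemize}

\section{Related Work}
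Greedy allocation minimizes a separable convex objective \cite{fox}, and for variances it gives the integer form of Neyman allocation \cite{neyman}. The theorem of \cite{satsangi} is the cumulative version of this fact. Work on active estimation of several means allows other ways of aggregating the arms, such as norms of the vector of variances \cite{antos,aznag}, but still measures each arm by its variance. Diminishing returns also appear as a hypothesis for the optimality of greedy sampling \cite{goldberger}, and they are known to fail for the value of information in Bayesian decision problems \cite{frazier}. Our concern is to decide when they hold for the sample mean.

The expected convex loss of a sample mean is nonincreasing in the sample size; see \cite{mattei} for a recent account. The closest results on its second differences concern the moments $\E[\bar Z_s^{\,q}]$ of averages of nonnegative variables. Lamkin and Tkocz \cite{lamkin} conjectured that these are log-convex in $s$ for all $q\geq1$, and proposed a deterministic version in terms of averages over subsets. Both were recently proved in \cite{goncalves}, and the conjecture for coins was proved independently in \cite{ouimet}. We also work through a deterministic inequality. However, those moments are taken about zero, whereas estimation errors are taken about the mean. We show that about the mean even ordinary convexity fails for every $q<3$ other than $2$.

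For a coin, the expected loss is the value of a Bernstein polynomial, and we use Aram\u{a}'s formula for its first difference in the degree \cite{arama}. Second differences were studied in \cite{aramaripianu,horova}. The sufficient conditions known to us from that literature are specific to coins and require more smoothness than $|x-p|^3$ has. The irregular behavior of the binomial mean absolute deviation is discussed in \cite{diaconis}.

The three-point case of our Lemma~\ref{lem:subsets} is Popoviciu's inequality \cite{popoviciu}. Its usual extensions \cite{grinberg} hold for all convex functions, which ours does not. Functions with a convex second derivative, and the associated exponent $3$, are familiar from moment inequalities for independent sums \cite{eaton,cox}, and Step~1 in the proof of Lemma~\ref{lem:subsets} is a standard inequality of that kind. The new ingredient is a coupling that makes it applicable to sampling without replacement.

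\section{Background}
We collect two facts about sample means, which are used in Sections~\ref{sec:failure} and~\ref{sec:cost}. Let $\bar Z_s$ be the mean of $s$ independent observations of a random variable, and let $\varphi(x)$ be the loss for reporting the estimate $x$. The \emph{risk} and the \emph{gain} at $s\geq1$ are
\begin{equation*}
    \rho(s)=\E[\varphi(\bar Z_s)],\qquad d(s)=\rho(s)-\rho(s+1).
\end{equation*}
In the rest of this section the observations come from a coin with bias $p\in(0,1)$ and variance $\sigma^2=p(1-p)$.

\paragraph{The first two gains.} Expanding $\rho(1)-2\rho(2)+\rho(3)$ gives
\begin{equation}\label{eq:first-two}
\begin{aligned}
    d(1)-d(2)={}&p(1-p)^2\big[\varphi(1)+3\varphi(\tfrac13)-4\varphi(\tfrac12)\big]\\
    &+p^2(1-p)\big[\varphi(0)+3\varphi(\tfrac23)-4\varphi(\tfrac12)\big].
\end{aligned}
\end{equation}
Hence $d(1)>d(2)$ when $\varphi$ is strictly convex.

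\paragraph{Aram\u{a}'s formula.} Suppose that $k+1$ of the first $s+1$ outcomes are ones, where $0\leq k\leq s-1$. Then $\bar Z_s$ takes the values $\frac ks$ and $\frac{k+1}s$, with conditional mean $\frac{k+1}{s+1}$ and conditional variance $\frac{(k+1)(s-k)}{s^2(s+1)^2}$. The conditional mean of $\varphi(\bar Z_s)-\varphi(\bar Z_{s+1})$ is this variance times the second divided difference of $\varphi$ at these three points. For convex $\varphi$ on $\R$, the divided difference is $\frac12\int\tau_{s,k}\,\mathrm{d}\varphi'$, where $\tau_{s,k}$ is the triangular probability density on $[\frac ks,\frac{k+1}s]$ with peak $2s$ at $\frac{k+1}{s+1}$. Summing over $k$,
\begin{equation}\label{eq:arama}
    d(s)=\frac{\sigma^2}{2s(s+1)}\sum_{k=0}^{s-1}b_{s,k}\int\tau_{s,k}\,\mathrm{d}\varphi',
    \qquad b_{s,k}=\binom{s-1}{k}p^k(1-p)^{s-1-k}.
\end{equation}
In particular, all gains are positive when $\varphi$ is strictly convex.

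For $\varphi(x)=|x-p|$, only $k=\lfloor sp\rfloor$ contributes. Write $\theta=sp-k$, and let $\|y\|$ be the distance from $y$ to the nearest integer. Since $b_{s,k}\asymp s^{-1/2}$ for this $k$,
\begin{equation}\label{eq:absolute}
    d(s)=2\sigma^2b_{s,k}\min\Big\{\frac{\theta}{s-k},\frac{1-\theta}{k+1}\Big\}\asymp\frac{\|sp\|}{s^{3/2}},
\end{equation}
where $\asymp$ hides positive constants that depend only on $p$.

\section{Problem Setting}
We use the protocol of \cite{satsangi} with a general loss, and write $[k]=\{1,\dots,k\}$. Each arm $a\in[n]$ produces independent, identically distributed observations and is estimated by its sample mean. It has a loss $\varphi_a$, finite risks $\rho_a(s)$ and gains $d_a(s)$. As in Theorem~2 of \cite{satsangi}, a policy is a fixed action sequence $\pi=\langle a_1,\dots,a_h\rangle$, which may depend on the distributions but not on the outcomes. Every arm starts with one observation, and $N_{a,t}$ is its number of observations after $t$ steps. The cumulative loss is
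\begin{equation}\label{eq:loss}
    L(h,\pi)=\sum_{t\in[h]}\sum_{a\in[n]}\rho_a(N_{a,t-1})
    =h\sum_{a\in[n]}\rho_a(1)-\sum_{t\in[h]}(h-t)\,d_{a_t}(N_{a_t,t-1}),
\end{equation}
because the gain collected at time $t$ lowers each of the $h-t$ later losses. A policy is \emph{optimal} if it attains $L^*(h)=\min_\pi L(h,\pi)$. It is \emph{greedy} if $a_t\in\arg\max_a d_a(N_{a,t-1})$ for all $t<h$; the last action has no effect. An infinite sequence is greedy if this holds for all $t$.

An \emph{error loss} is a continuous function $\ell\colon\R\to\R$ with $\ell(0)=0$ and $\ell(x)>0$ for $x\neq0$. It assigns the loss $\varphi_a(x)=\ell(x-\mu_a)$ to an arm with mean $\mu_a$. A \emph{scaled coin} takes a value $c>0$ with probability $p$ and the value $0$ otherwise, and a \emph{coin} has $c=1$. Our main result concerns coins and the power losses.

\begin{theorem}\label{th:power}
Let $\ell(x)=|x|^q$ with $q>0$. The following are equivalent.
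\begin{enumerate}
    \item[(a)] For all $n$, all biases $\bp\in[0,1]^n$ and all $h$, every greedy policy is optimal.
    \item[(b)] For every pair of coins, there is an infinite action sequence whose first $h$ actions are optimal for horizon $h$, for every $h$.
    \item[(c)] $q=2$ or $q\geq3$.
\end{enumerate}
If (c) fails, there are two coins for which no greedy policy is optimal at any sufficiently large horizon.
\end{theorem}

The proof is completed at the end of Section~\ref{sec:failure}. We will use the following observation several times.

\begin{remark}\label{rem:starve}
Under an error loss, the risks of scaled coins tend to zero, so round robin has loss $o(h)$. If $0<p_a<1$, the risks of arm $a$ are positive, and a policy with $N_{a,h-1}\leq M$ has loss at least $h\min_{s\leq M}\rho_a(s)$. For fixed $M$, no such policy is optimal once $h$ is large.
\end{remark}

\section{Optimality of the Greedy Policy}
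Call a continuous function $\varphi$ on an interval $D$ \emph{doubly convex} if it is twice differentiable in the interior of $D$ and $\varphi''$ is nonnegative and convex there. The function $|x-\mu|^q$ is doubly convex for $q=2$ and for $q\geq3$.

\begin{theorem}\label{th:positive}
Suppose that each $\varphi_a$ is doubly convex on an interval that contains the observations of arm $a$. Then $d_a(s+1)\leq d_a(s)$ for all $a$ and $s$. Consequently, every greedy policy minimizes the expected loss at every time step, and is optimal.
\end{theorem}

The theorem follows from a deterministic inequality, which compares the effect of deleting one point from a sample with that of deleting two.

\begin{lemma}\label{lem:subsets}
Let $\varphi$ be doubly convex on $D$, let $m\geq3$, and let $x_1,\dots,x_m\in D$ have mean $\mu$. Let $u_i$ be the mean with $x_i$ deleted, and $u_{ij}$ the mean with $x_i$ and $x_j$ deleted. Then
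\begin{equation}\label{eq:subsets}
    \frac1{m(m-1)}\sum_{i\neq j}\varphi(u_{ij})+\varphi(\mu)\geq\frac2m\sum_{i}\varphi(u_i).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: independent perturbations.} Let $Y$ and $Y'$ be independent, mean-zero random variables with finitely many values, such that $\mu+Y+Y'\in D$. We claim that
\begin{equation}\label{eq:independent}
    \E[\varphi(\mu+Y+Y')]+\varphi(\mu)\geq\E[\varphi(\mu+Y)]+\E[\varphi(\mu+Y')].
\end{equation}
The function $G(y)=\E[\varphi(\mu+y+Y')]-\varphi(\mu+y)$ is continuous on the convex hull of the values of $Y$. In the interior of this hull, $G''\geq0$ by Jensen's inequality for $\varphi''$. Thus $\E[G(Y)]\geq G(0)$, which is Equation~\eqref{eq:independent}.

\emph{Step 2: make the deleted indices conditionally independent.} We construct random indices $I,J$ and an auxiliary random variable $\Theta$ such that:
\begin{itemize}
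    \item $(I,J)$ is uniform over the ordered pairs of distinct indices;
    \item given $\Theta$, the indices $I$ and $J$ are independent, and $\E[x_I+x_J\mid\Theta]=2\mu$.
\end{itemize}
Partition $[m]$ uniformly at random into blocks $A_1,A_2,A_3$ of sizes $\lfloor m/2\rfloor$, $\lceil m/2\rceil-1$ and $1$. Each size lies between $1$ and $m/2$, so $\omega_r=1-2|A_r|/m$ defines a probability vector on $\{1,2,3\}$. Let $\bar x_r$ be the mean of the points in block $r$, and let $v_r=\sum_{r'\neq r}\bar x_{r'}$. Then
\begin{equation*}
    \sum_r\omega_rv_r=\sum_r(1-\omega_r)\bar x_r=\sum_r\frac{2|A_r|}m\,\bar x_r=2\mu.
\end{equation*}
Hence $\omega$ belongs to the polytope $\{\omega'\geq0:\sum_r\omega'_r=1,\ \sum_r\omega'_rv_r=2\mu\}$. There are only two equality constraints, so every vertex has a zero coordinate. Given the partition, draw a random vertex $\omega'$ with mean $\omega$, and let $r_0$ be its first zero coordinate.

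Now draw one index uniformly from $A_{r_0}$. Independently, draw a label $r_1$ from $\omega'$, so that $r_1\neq r_0$, and draw a second index uniformly from the block other than $A_{r_0}$ and $A_{r_1}$. A fair coin decides which index is called $I$ and which $J$. Let $\Theta$ consist of the partition, $\omega'$ and this coin. Given $\Theta$, the indices are independent, and $\E[x_I+x_J\mid\Theta]=\sum_r\omega'_rv_r=2\mu$.

Given only the partition, the unused label $r_1$ has law $\omega$. Given also $r_1$, the pair $(I,J)$ consists of independent uniform elements of the other two blocks, in random order. This description does not involve $x_1,\dots,x_m$. Since the partition is uniform, the law of $(I,J)$ is invariant under permutations of $[m]$, and so it is uniform over pairs of distinct indices.

\emph{Step 3: condition and average.} Let $W=u_{IJ}=(m\mu-x_I-x_J)/(m-2)$. By Step~2, $W=\mu+Y+Y'$, where
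\begin{equation*}
    Y=\frac{\E[x_I\mid\Theta]-x_I}{m-2},\qquad Y'=\frac{\E[x_J\mid\Theta]-x_J}{m-2}
\end{equation*}
are independent and have mean zero given $\Theta$. In particular, $\mu+Y=\E[W\mid\Theta,I]$. Since $(I,J)$ is uniform, $\E[\mu+Y\mid I]=\E[W\mid I]=u_I$, and likewise $\E[\mu+Y'\mid J]=u_J$. Applying Equation~\eqref{eq:independent} given $\Theta$, and then Jensen's inequality for $\varphi$,
\begin{equation*}
    \E[\varphi(W)]+\varphi(\mu)\geq\E[\varphi(\mu+Y)]+\E[\varphi(\mu+Y')]\geq\E[\varphi(u_I)]+\E[\varphi(u_J)].
\end{equation*}
This is Equation~\eqref{eq:subsets}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:positive}]
Apply Lemma~\ref{lem:subsets} to $m=s+2$ observations of arm $a$ and take expectations. This gives $\rho_a(s)+\rho_a(s+2)\geq2\rho_a(s+1)$, that is, $d_a(s+1)\leq d_a(s)$.

The rest is the marginal-allocation argument \cite{fox}. Since each arm's gains are nonincreasing, the largest gain currently on offer is the largest of all gains not yet collected. After $t<h$ steps, a greedy policy has therefore collected $t$ largest members of the family $(d_a(s))_{a,s}$. Hence it minimizes $\sum_a\rho_a(N_{a,t})$, which equals $\sum_a\rho_a(1)$ minus the gains collected.
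\end{proof}

\begin{remark}
For a coin, let $\varphi(x)=H(p)-H(x)$, where $H$ is the binary entropy in nats. Its risk is the amount by which the plug-in entropy underestimates $H(p)$ on average, and it equals $\E[\mathrm{KL}(\bar Z_s\,\|\,p)]$. Since $\varphi''(x)=\frac1x+\frac1{1-x}$, Theorem~\ref{th:positive} applies. It also applies to the squared Hellinger distance $1-\sqrt{px}-\sqrt{(1-p)(1-x)}$ and to the LINEX loss $\ell(x)=e^{\beta x}-\beta x-1$. Moreover, the proof uses only that the observations of each arm are exchangeable.
\end{remark}

\section{Failure of the Greedy Policy}\label{sec:failure}
We now show that below cubic growth the squared error is the only loss for which the conclusion of Theorem~\ref{th:positive} survives.

\begin{theorem}\label{th:rigid}
Let $\ell$ be an error loss with $\ell(x)=o(|x|^3)$ as $|x|\to\infty$, and suppose that $\ell$ is not a multiple of $x^2$. Then there are two scaled coins for which no greedy policy is optimal at any sufficiently large horizon.
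\end{theorem}

Scaling is needed in this generality, because ordinary coins only see $\ell$ on $[-1,1]$. The proof first finds a coin whose gains are not monotone, and then adds a second coin that draws the greedy policy away from it.

The idea behind the first part is that the sample mean lives on a lattice that moves past $p$ as $s$ grows. Informally, for the $q$-th power this adds an oscillation of size $s^{-q-1/2}$ to a risk whose smooth part has second derivative of size $s^{-2-q/2}$, and the oscillation dominates when $q<3$. The next lemma isolates the oscillation by a Fourier argument.

\begin{lemma}\label{lem:fourier}
Let $\ell\colon\R\to\R$ be continuous with $\ell(x)=o(|x|^3)$ as $|x|\to\infty$. Suppose that every scaled coin with $0<p<1$ satisfies $d(s+1)\leq d(s)$ for all $s\geq5$. Then $\ell$ is a polynomial of degree at most $2$.
\end{lemma}

\begin{proof}
\emph{Step 1: pass to the Poisson limit.} For $T,\lambda>0$, let $K$ be Poisson with mean $\lambda$, and set
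\begin{equation*}
    X=T\Big(\frac K\lambda-1\Big),\qquad F_T(\lambda)=\E[\ell(X)].
\end{equation*}
After $s$ observations, the error of a coin with bias $p$ and scale $T/p$ is $T(B/(sp)-1)$, where $B$ is binomial with parameters $s$ and $p$. As $p\to0$ and $sp\to\lambda$, this converges in law to $X$ with bounded fourth moments, so $\rho(s)\to F_T(\lambda)$. Let $0<\delta<\lambda$, $s=\lfloor\lambda/p\rfloor$ and $j=\lfloor\delta/p\rfloor$. For small $p$, the hypothesis gives $\rho(s-j)+\rho(s+j)\geq2\rho(s)$, and hence $F_T(\lambda-\delta)+F_T(\lambda+\delta)\geq2F_T(\lambda)$. Since $F_T$ is continuous, it is convex.

From now on $T\to\infty$, and $\lambda/T$ stays in a compact subset of $(0,\infty)$. Uniformly in this range, $\E|X|^j=O(T^{j/2})$ for each $j\geq1$. For every $\varepsilon>0$ we have $|\ell(x)|\leq\varepsilon|x|^3+C_\varepsilon$, so $F_T(\lambda)=o(T^{3/2})$ uniformly.

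\emph{Step 2: a convex function cannot oscillate much.} Let $w\in C_c^\infty(0,\infty)$ be nonnegative. Convexity gives $\int F_T\chi''\geq0$ for each of the nonnegative test functions
$\chi(\lambda)=w(\lambda/T)\big(1+\operatorname{Re}(\zeta e^{2\pi i\lambda})\big)$ with $|\zeta|=1$. Choosing the least favorable $\zeta$,
\begin{equation}\label{eq:small}
    \bigg|\int F_T(\lambda)\,\frac{\mathrm{d}^2}{\mathrm{d}\lambda^2}\Big[w(\lambda/T)e^{2\pi i\lambda}\Big]\mathrm{d}\lambda\bigg|
    \leq\frac1{T^2}\int F_T(\lambda)\,w''(\lambda/T)\,\mathrm{d}\lambda=o(T^{1/2}).
\end{equation}

\emph{Step 3: compute the oscillation.} We claim that, for every $v\in C_c^\infty(0,\infty)$,
\begin{equation}\label{eq:limit}
    Q_T(v)\triangleq T^{-1/2}\int F_T(\lambda)\,v(\lambda/T)\,e^{2\pi i\lambda}\,\mathrm{d}\lambda\longrightarrow\int\ell(x)\,\kappa_v(x)\,\mathrm{d}x,
\end{equation}
where $\kappa_v(x)=\int_0^\infty\sqrt{u/(2\pi)}\,v(u)\,e^{-2\pi iux}\,\mathrm{d}u$.

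The event $|X|>T/3$ contributes $O(T^{-7}\,\E|X|^{10})=O(T^{-2})$ to $F_T(\lambda)$, and hence $o(1)$ to $Q_T(v)$. On its complement, $K\geq1$. In the term $K=k$, substitute $x=T(k/\lambda-1)$. Writing $r=T/(T+x)\in[\frac34,\frac32]$, we have
\begin{equation*}
    \lambda=kr,\qquad\Big|\frac{\mathrm{d}\lambda}{\mathrm{d}x}\Big|=\frac{kr^2}T,\qquad e^{2\pi i\lambda}=e^{ik\alpha},\qquad\Pr(K=k)=\gamma(k)e^{-k\beta},
\end{equation*}
where
\begin{equation*}
    \alpha=2\pi(r-1)=-\frac{2\pi xr}T,\qquad\beta=r-1-\log r\geq0,\qquad\gamma(y)=\frac{y^ye^{-y}}{\Gamma(y+1)}.
\end{equation*}
Therefore $Q_T(v)=\int_{-T/3}^{T/3}\ell(x)\,\kappa_{v,T}(x)\,\mathrm{d}x+o(1)$, with
\begin{equation*}
    \kappa_{v,T}(x)=\sum_{k}A(k)e^{ik\alpha},\qquad A(y)=T^{-3/2}\,r^2\,y\,\gamma(y)\,e^{-y\beta}\,v(yr/T).
\end{equation*}
The function $A$ vanishes unless $y\asymp T$, and we extend it by zero to $\R$. For fixed $x$, we have $r\to1$, $T\beta\to0$ and $\gamma(k)\sim(2\pi k)^{-1/2}$. Hence $\kappa_{v,T}(x)\to\kappa_v(x)$ as a Riemann sum.

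It remains to dominate the integrand. Stirling's formula holds in the right half-plane, so Cauchy's estimates give $\gamma^{(j)}(y)=O(y^{-1/2-j})$ as $y\to\infty$. Also, $\beta^je^{-y\beta}\leq j!\,y^{-j}$. By the product rule, $A^{(j)}(y)=O(T^{-1-j})$ for $0\leq j\leq5$, uniformly in $y$ and in $|x|\leq T/3$. The case $j=0$ gives $\kappa_{v,T}(x)=O(1)$. With $\nabla A(k)=A(k)-A(k-1)$, five summations by parts give
\begin{equation*}
    (1-e^{i\alpha})^5\,\kappa_{v,T}(x)=\sum_k\nabla^5A(k)\,e^{ik\alpha}=O(T\cdot T^{-6}).
\end{equation*}
Since $|\alpha|\leq\pi$, we have $|1-e^{i\alpha}|\geq2|\alpha|/\pi\geq3|x|/T$. Thus $|\kappa_{v,T}(x)|\leq C(1+|x|)^{-5}$, with $C$ independent of $T$ and $x$. As $|\ell(x)|=O(1+|x|^3)$, dominated convergence proves Equation~\eqref{eq:limit}.

\emph{Step 4: conclude.} Expanding the second derivative in Equation~\eqref{eq:small} and dividing by $T^{1/2}$,
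\begin{equation*}
    -4\pi^2Q_T(w)+\frac{4\pi i}T\,Q_T(w')+\frac1{T^2}\,Q_T(w'')\longrightarrow0.
\end{equation*}
By Step~3, $\int\ell\,\kappa_w=0$. In other words, the Fourier transform of the tempered distribution $\ell$ annihilates $\sqrt u\,w(u)$. These functions span $C_c^\infty(0,\infty)$, so the transform vanishes on $(0,\infty)$. Since $\ell$ is real, it vanishes on $(-\infty,0)$ as well. A tempered distribution whose transform is supported at the origin is a polynomial, and the growth condition limits its degree to $2$.
\end{proof}

An increase in the gains does not by itself make a greedy policy suboptimal, since the policy may take the two observations consecutively and at the right time. The following exchange lemma gives a second arm that prevents this.

\begin{lemma}\label{lem:exchange}
Consider two scaled coins under an error loss, with $0<p_1<1$. Suppose that, for some $N$,
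\begin{equation*}
    d_1(N)=\min_{s\leq N}d_1(s)<d_1(N+1),\qquad\text{and let}\quad\eta=\frac{d_1(N+1)-d_1(N)}{N+1}.
\end{equation*}
Suppose also that $d_1(N)<d_2(1)<d_1(N)+\eta$, and that either (i) $d_2(2)<d_1(N)$, or (ii) $d_2(s)\leq d_2(1)$ for all $s$. Then no greedy policy is optimal at any sufficiently large horizon.
\end{lemma}

\begin{proof}
By Remark~\ref{rem:starve}, we need only consider a greedy policy with $N_{1,h-1}\geq N+2$. Let $t\leq h-2$ be the time at which it collects $d_1(N)$. Since $d_2(1)>d_1(N)$, it has selected arm~2 before time $t$. Let $t_0$ be the last such time.

Up to time $t$, arm~1 always offers at least $d_1(N)$, so under (i) arm~2 has been selected exactly once. Thus, under either (i) or (ii), the gain collected at time $t_0$ and the gain offered by arm~2 at time $t+1$ are both at most $d_2(1)$. Since $d_2(1)<d_1(N+1)$, the policy selects arm~1 at time $t+1$.

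The policy therefore selects arm~1 at all of the times $t_0+1,\dots,t+1$. There are $k\leq N+1$ of these, and the last collects $d_1(N+1)$. Move each of these selections one step earlier, and postpone the selection of arm~2 from $t_0$ to $t+1$. By Equation~\eqref{eq:loss}, the loss decreases by at least
\begin{equation*}
    (k-1)\,d_1(N)+d_1(N+1)-k\,d_2(1)>(N+1)\eta-k\eta\geq0.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
\emph{Case 1: some scaled coin has a negative gain.} Call this coin arm~1, and let $d_1(M)<0$; necessarily $0<p_1<1$. Let arm~2 have bias $0$, so that all its gains are zero. Every greedy policy has $N_{1,h-1}\leq M$, and Remark~\ref{rem:starve} applies.

\emph{Case 2: all gains of all scaled coins are nonnegative.} An error loss that is a polynomial of degree at most $2$ is a multiple of $x^2$. Hence Lemma~\ref{lem:fourier} gives a scaled coin, arm~1, and an index $s_0\geq5$ with $d_1(s_0)<d_1(s_0+1)$. Let $N$ be the largest minimizer of $d_1$ over $[s_0]$. Then $d_1(N)=\min_{s\leq N}d_1(s)<d_1(N+1)$. Of the two possible errors after one observation, let $x_0\neq0$ be one with the larger loss. The first five gains sum to at most $\rho_1(1)\leq\ell(x_0)$, so
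\begin{equation*}
    0\leq d_1(N)\leq\ell(x_0)/5.
\end{equation*}
Let arm~2 be a fair coin with scale $2x$. Then $\rho_2(1)=2\rho_2(2)$, and
\begin{equation*}
    d_2(1)=\rho_2(2)=\frac{\ell(x)+\ell(-x)}4.
\end{equation*}
For $s\geq2$ we have $d_2(s)\leq\rho_2(s)\leq\rho_2(2)$, so condition (ii) holds. As $x$ ranges over $(0,|x_0|]$, the gain $d_2(1)$ takes every value in $(0,\ell(x_0)/4]$. We can therefore place it in $(d_1(N),d_1(N)+\eta)$ and apply Lemma~\ref{lem:exchange}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Theorem~\ref{th:positive} shows that (c) implies (a), and any infinite greedy sequence shows that (a) implies (b). At horizon $h$, the action $a_{h-1}$ affects only the last loss, so an optimal policy chooses it greedily. A sequence as in (b) is thus greedy at every step. It therefore suffices to prove the last assertion of the theorem.

\emph{Case 1: $q<1$.} Take $\bp=\langle\frac12,0\rangle$. Then $\rho_1(2)=2^{-q-1}$ and $\rho_1(3)=2^{-q-2}(1+3^{1-q})$, so $d_1(2)<0$, while all gains of arm~2 are zero. Every greedy policy has $N_{1,h-1}\leq2$, and Remark~\ref{rem:starve} applies.

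\emph{Case 2: $q=1$.} Take $p_1=\frac12$ and $p_2$ irrational. By Equation~\eqref{eq:absolute}, $d_1(2)=0$ and all gains of arm~2 are positive. Again $N_{1,h-1}\leq2$.

\emph{Case 3: $1<q<3$ and $q\neq2$.} Scaling a coin by $c$ multiplies its gains by $c^q$. Lemma~\ref{lem:fourier} thus gives an ordinary coin, with bias $p_1\in(0,1)$, whose gains increase somewhere. Let $N$ be the first index with $d_1(N)<d_1(N+1)$. The loss is strictly convex, so Equations~\eqref{eq:first-two} and~\eqref{eq:arama} give $N\geq2$ and $d_1(1)>d_1(N)>0$.

Write $d(s;p)$ for the gains of a coin with bias $p$, which are continuous in $p$. Let $p_0$ be the largest $p\in[0,p_1]$ with $d(1;p)\leq d_1(N)$. Since $d(1;0)=0$ and $d(1;p_1)>d_1(N)$, we have $0<p_0<p_1$ and $d(1;p_0)=d_1(N)$. By Equation~\eqref{eq:first-two}, $d(2;p_0)<d_1(N)$. A coin with bias $p_2$ slightly larger than $p_0$ then satisfies the hypotheses of Lemma~\ref{lem:exchange} with condition (i).
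\end{proof}

\begin{remark}
A small instance can be checked by hand. Take $q=\frac32$ and $\bp=\langle\frac12,\frac1{23}\rangle$. To five decimals, the gains of arm~1 begin $0.17678$, $0.03736$, $0.03273$, $0.01348$, $0.01418$, and those of arm~2 begin $0.01363$, $0.00642$. The greedy policy starts with $\langle1,1,1,2,1,1\rangle$. For every $h\geq7$, starting with $\langle1,1,1,1,1,2\rangle$ is better by $d_1(4)+d_1(5)-2d_2(1)\approx0.0004$.
\end{remark}

\section{The Cost of Acting Greedily}\label{sec:cost}
The loss in the last example is small. We now show that there is a second threshold, at $q=1$, which separates failures of lower order from failures by an unbounded factor.

\begin{theorem}\label{th:cost}
Consider coins under the loss $|x|^q$. The following statements hold for every infinite greedy sequence $\pi^g$.
\begin{enumerate}
    \item[(a)] If $q>1$ and $\bp\in(0,1)^n$, then $\sum_a\rho_a(N_{a,t})$ under $\pi^g$ is $1+o(1)$ times its minimum over all policies, as $t\to\infty$.
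    \item[(b)] If $q\leq1$, there are two coins for which $L(h,\pi^g)/L^*(h)=\Omega(h^{q/2})$.
    \item[(c)] If $q=1$ and $n\geq2$, then $\limsup_{h\to\infty}L(h,\pi^g)/L^*(h)=\infty$ for Lebesgue-almost every $\bp\in[0,1]^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} For one coin, let $\xi_s$ have density $\sum_kb_{s,k}\tau_{s,k}$. By Equation~\eqref{eq:arama},
\begin{equation*}
    d(s)=\frac{q(q-1)\sigma^2}{2s(s+1)}\,\E|\xi_s-p|^{q-2}.
\end{equation*}
The variable $s\xi_s$ is within $1$ of a binomial variable. Hence $\sqrt s(\xi_s-p)/\sigma$ converges in law to a standard Gaussian, with bounded moments of every positive order. Its densities are uniformly bounded, because $\tau_{s,k}\leq2s$ and $\max_kb_{s,k}=O(s^{-1/2})$. Since $q-2>-1$, its absolute moment of order $q-2$ converges. Together with the central limit theorem for the risk, this gives
\begin{equation*}
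    d_a(s)\sim c_q\,\sigma_a^q\,s^{-1-q/2},\qquad\rho_a(s)\sim c_q'\,\sigma_a^q\,s^{-q/2},
\end{equation*}
with positive constants that depend only on $q$.

All gains are positive and tend to zero, so all counts tend to infinity under $\pi^g$. Looking at the last selection of arm $a$ up to time $t$, we get $d_a(N_{a,t}-1)\geq\min_{s\leq N_{b,t}}d_b(s)$ for every arm $b$. Hence
\begin{equation*}
    \sigma_a^q\,N_{a,t}^{-1-q/2}\geq(1-o(1))\,\sigma_b^q\,N_{b,t}^{-1-q/2}\qquad\text{for all }a,b.
\end{equation*}
The fractions $N_{a,t}/(n+t)$ therefore converge to the probability vector proportional to $\sigma_a^{2q/(q+2)}$, which minimizes $\sum_a\sigma_a^qy_a^{-q/2}$ over probability vectors $y$. The counts that minimize the loss after $t$ steps also tend to infinity, since that minimum tends to zero. The formula for $\rho_a$ thus applies to both allocations, and the claim follows.

\emph{Part (b).} For $q\leq1$, Jensen's inequality gives $\rho_a(s)\leq(4s)^{-q/2}$, so round robin shows that $L^*(h)=O(h^{1-q/2})$ for fixed $n$. In Cases~1 and~2 of the proof of Theorem~\ref{th:power}, the greedy loss is at least $2^{-q-1}h$.

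\emph{Part (c).} By Equation~\eqref{eq:absolute}, a coin offers a very small gain when its count is the denominator of a good rational approximation to its bias. We show that the greedy policy then neglects it for a long time.

Almost every $p_1$ satisfies $\liminf_{s\to\infty}s\|sp_1\|=0$ \cite{khinchin}. Fix such a $p_1\in(0,1)$, choose $s_j$ with $s_j\|s_jp_1\|\leq j^{-6}$, and set $h_j=js_j$. The set of $p_2$ for which $\|sp_2\|\leq j^{-2}/h_j$ for some $s\in[h_j]$ has measure at most $2j^{-2}$. By the Borel--Cantelli lemma, almost every $p_2$ lies in only finitely many of these sets. For such a $p_2$ and all large $j$, Equation~\eqref{eq:absolute} gives
\begin{equation*}
    d_1(s_j)\leq C\,j^{-6}s_j^{-5/2}<c\,j^{-9/2}s_j^{-5/2}=c\,j^{-2}h_j^{-5/2}\leq\min_{s\leq h_j}d_2(s),
\end{equation*}
where $C,c>0$ depend only on $p_1$ and $p_2$.

Consider the pairs $(p_1,p_2)$ for which, for all large $j$, some $s_j$ satisfies $d_1(s_j)<\min_{s\leq js_j}d_2(s)$. They form a Borel set, which has full measure by the above and Fubini's theorem. For such a pair, whatever the other coins are, $\pi^g$ does not collect $d_1(s_j)$ during its first $h_j=js_j$ steps. Since $\rho_1(s)\asymp s^{-1/2}$,
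\begin{equation*}
    L(h_j,\pi^g)=\Omega\big(h_js_j^{-1/2}\big)=\Omega\big(\sqrt{jh_j}\big),\qquad\text{while}\qquad L^*(h_j)=O\big(\sqrt{h_j}\big).
\end{equation*}
The ratio is $\Omega(\sqrt j)$, and $h_j\to\infty$.
\end{proof}

\section{Discussion and Future Work}
We have located the limits of the optimality theorem of \cite{satsangi} among power losses. The greedy policy is exactly optimal for $q=2$ and $q\geq3$. For the other $q>1$ it is not always optimal, although its loss at each step is asymptotically optimal. For $q\leq1$ it can be worse than round robin by an unbounded factor. Learning the one-step gain is therefore a sound goal for the entropy and Hellinger losses, but not for the absolute error.

Like that theorem, our results concern sample means and fixed action sequences. We have not determined the worst-case ratio $L(h,\pi^g)/L^*(h)$ for $1<q<3$ with $q\neq2$. It also remains to characterize the losses of cubic or faster growth for which the greedy policy is always optimal, since Theorem~\ref{th:positive} gives only a sufficient condition there.

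\end{document}
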